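\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,660pt},centering]{geometry}
\usepackage{amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\eq}{\mathfrak{g}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\loss}{\mathrm{L}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\ch}{c_{\mathrm{h}}}
\newcommand{\eps}{\varepsilon}

\title{Universality of the set of optimal vaccination strategies in heterogeneous SIS models}
\author{Claude}
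\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For the heterogeneous SIS model with uniform vaccination cost, Delmas, Dronnier and Zitt proved that the Pareto frontier is a connected curve and that the set of Pareto optimal strategies is compact. The loss is either the effective reproduction number or the endemic fraction of infected individuals. We determine which metrizable spaces occur: for either loss, a compact metrizable space is homeomorphic to the set of Pareto optima of some supercritical model if and only if it is uncountable.

Using a bounded non-symmetric kernel on countably many groups, we prescribe both sets of optima at once, together with the cost of each optimum. The two sets must agree at the cost of herd immunity, and we require a single optimum at cost zero and at the cost that stops all transmission. For the reproduction number, symmetric kernels close to a constant are universal on every compact interval of costs in $(0,1)$.

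Finally, for a Baire generic supercritical kernel among the positive, symmetric and continuous ones on $[0,1]^2$, both sets of optima are totally disconnected, and the set for the reproduction number is a Cantor set.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

The Pareto frontier of a vaccination problem gives the protection that a stock of vaccine can buy. A decision maker also needs to know who should receive the doses, and how this changes with the stock or with the measure of protection. These are questions about the set of Pareto optimal \emph{strategies}.

Delmas, Dronnier and Zitt~\cite{ddz-opt} proved, for a general heterogeneous SIS model, that the frontier is connected and that the set of optimal strategies is compact. They also observed that the two natural loss functions have the same optimal strategies at the herd immunity threshold. Since the losses are very special functions, one might hope for further general structure. We show that these conclusions are close to all that can be said.

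\subsection{Pareto optima in the SIS model}\label{sec:known}

The model of~\cite{ddz-sis} consists of a probability space $(\Omega,\mu)$ of features, a transmission kernel $k\ge0$ and a recovery rate $\gamma>0$, under the integrability assumption of~\cite[Section~4.1]{ddz-opt}. All models constructed below have $\gamma=1$ and $k$ bounded, so they satisfy it.

A strategy is an element $\eta$ of $\Delta=\{\eta\in L^\infty\colon \zero\le\eta\le\un\}$, where $\eta(x)$ is the fraction of \textbf{non-vaccinated} individuals with feature $x$. The set $\Delta$ carries the weak-* topology. We always use the uniform cost $C(\eta)=\int(1-\eta)\rd\mu$. The loss $\loss$ is the effective reproduction number $R_e$ or the fraction $\I$ of infected individuals at the maximal equilibrium; see Section~\ref{sec:setting}. Let $\cp_\loss$ be the set of Pareto optima for the minimization of $(C,\loss)$.

Suppose that $R_0=R_e(\un)>1$. Let $\ch$ be the least cost of achieving $R_e\le1$, and $a$ the least cost of achieving $R_e=0$, so that $0<\ch<a\le1$. Theorem~1.1 and Remark~1.2 of~\cite{ddz-opt} give:
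\begin{enumerate}[(P1)]
\item The sets $\cp_{R_e}$ and $\cp_\I$ are compact, and $C$ maps them continuously onto $[0,a]$ and $[0,\ch]$ respectively.
\item Each has exactly one element of cost $0$, namely $\un$.
\item They have the same elements of cost $\ch$.
\end{enumerate}

\subsection{Literature on sets of optimal strategies}

The closest work is~\cite{ddz-reg}, where the optima for $R_e$ are computed in several families of models. In many of them the frontier is traced by a monotone path of optima, called a greedy parametrization. Section~6.4 of that paper gives a kernel for which $\cp_{R_e}$ has countably infinitely many connected components. In~\cite[Section~1.5]{ddz-target} it is announced that, for two groups, the optima for the two losses may coincide or be disjoint at costs in $(0,\ch)$. We know of no earlier description of the spaces that can occur, and of no result on generic kernels.

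Universality theorems are known for other solution sets, notably for Nash equilibria of finite games~\cite{datta,bv,vv}, where they concern semi-algebraic sets. When $\Omega$ is finite, $\cp_\loss$ is semi-algebraic by the Tarski--Seidenberg theorem. Infinitely many groups are therefore necessary in our universality results.

We borrow three ideas. Perturbing a constant kernel by a positive semi-definite or a disassortative term comes from~\cite[Sections~4--6]{ddz-reg}. Penalizing forbidden pairs by a quadratic form goes back to Motzkin and Straus~\cite{ms}. Lemma~\ref{lem:point} is a variant of the classical recovery of a compact space from an algebra of functions, and uses the ``good sequences'' of the theory of MV-algebras~\cite{cdm}.

\subsection{Main results}

\subsubsection{Prescribing the optimal strategies}

Our main theorem is a converse to (P1)--(P3), under an additional condition at the cost $a$.

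\begin{theorem}[Joint universality]\label{thm:main}
Let $0<\ch<a<1$. Let $X$ and $Y$ be compact metrizable spaces, with continuous surjections $\pi_X\colon X\to[0,a]$ and $\pi_Y\colon Y\to[0,\ch]$. Assume that $\pi_X^{-1}(0)$, $\pi_Y^{-1}(0)$ and $\pi_X^{-1}(a)$ are singletons, and let $\iota\colon\pi_X^{-1}(\ch)\to\pi_Y^{-1}(\ch)$ be a homeomorphism.

Then there exist an SIS model with $\Omega$ countable, $k$ bounded, $\gamma=1$ and $R_0>1$, and homeomorphisms $\Phi_X\colon X\to\cp_{R_e}$ and $\Phi_Y\colon Y\to\cp_\I$, such that:
\begin{enumerate}[(i)]
\item $C\circ\Phi_X=\pi_X$, $C\circ\Phi_Y=\pi_Y$, and $\Phi_Y\circ\iota=\Phi_X$ on $\pi_X^{-1}(\ch)$.
\item Every element of $\cp_{R_e}\cap\cp_\I$ has cost $0$ or $\ch$.
\item Distinct elements of $\cp_{R_e}\cup\cp_\I$ with costs in $(0,a)$ are incomparable for the order of $\Delta$.
\item The two Pareto frontiers depend only on $(\ch,a)$, and the one for $R_e$ is a line segment.
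\end{enumerate}
\end{theorem}

\begin{corollary}[Characterization of the sets of optima]\label{cor:main}
Let $X$ be a compact metrizable space, and consider SIS models with $R_0>1$ and the uniform cost.
\begin{enumerate}[(i)]
\item Let $\loss\in\{R_e,\I\}$. The space $X$ is homeomorphic to $\cp_\loss$ for some model if and only if it is uncountable.
\item Let $\pi\colon X\to\R$ be continuous. There exist a model and a homeomorphism $\Phi\colon X\to\cp_\I$ with $C\circ\Phi=\pi$ if and only if $\pi(X)=[0,c]$ for some $c\in(0,1)$ and $\pi^{-1}(0)$ is a singleton.
\end{enumerate}
\end{corollary}

For example, take $X=[0,a]$ with $\pi_X$ the identity, and $Y=\{0,1\}^{\mathbb N^*}$ with $\pi_Y(y)=\ch\sum_n2^{-n}y_n$. The optimum for $R_e$ is then unique and continuous in the cost, while the optima for $\I$ in the same model form a Cantor set. With the same two frontiers, either set of optima can also be a sphere of positive dimension or the Hilbert cube.

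\begin{remark}[On the assumptions]
Apart from metrizability, the only assumptions of Theorem~\ref{thm:main} not forced by (P1)--(P3) are that $a<1$ and that $\pi_X^{-1}(a)$ is a singleton. They concern the strategies with $R_e=0$. They do not hold in every model, and we do not classify the pairs $(\cp_{R_e},C)$ for which they fail.
\end{remark}

\subsubsection{Symmetric kernels}

The kernels built for Theorem~\ref{thm:main} are not symmetric. For $R_e$, symmetry imposes no restriction away from the extreme costs.

\begin{theorem}[Universality near homogeneous mixing]\label{thm:sym}
Let $0<c_1\le c_2<1$ and $\alpha>0$. Let $X$ be compact metrizable and $\pi\colon X\to[c_1,c_2]$ a continuous surjection. There exist a symmetric kernel $k$ on a countable probability space, with $|k-1|\le\alpha$, and a homeomorphism $\Phi$ from $X$ onto $\{\eta\in\cp_{R_e}\colon c_1\le C(\eta)\le c_2\}$ such that $C\circ\Phi=\pi$.
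\end{theorem}

These constructions rely on exact ties between strategies, so we also ask what is typical. Take $\Omega=[0,1]$ with the Lebesgue measure and $\gamma=1$. Let $\mathcal K$ be the set of positive, symmetric, continuous kernels with $R_0>1$. With the supremum norm, it is an open subset of a Banach space.

\begin{theorem}[Generic kernels]\label{thm:gen}
For all $k$ in a dense $G_\delta$ subset of $\mathcal K$, the set $\cp_\I$ is totally disconnected and $\cp_{R_e}$ is homeomorphic to the Cantor set.
\end{theorem}

For such a kernel and either loss, there is no non-trivial interval of costs on which a Pareto optimum can be chosen continuously. A monotone family of strategies indexed by its cost is continuous in $L^1$. Hence no non-trivial arc of either frontier has a greedy parametrization.

\subsection{Structure of the paper}

Section~\ref{sec:code} describes an abstract compact space by linear equations and by constraints of the form $\eta(i)(1-\eta(j))=0$. Section~\ref{sec:sis} collects the facts we need on the SIS model. In Section~\ref{sec:main} we enforce these constraints through the transmission kernel, and prove Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. Section~\ref{sec:symm} treats symmetric kernels.

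\section{Describing a compact space by constraints}\label{sec:code}

\subsection{Stable families of functions}

For $u\ge0$ and an integer $r\ge1$, set
\[
[u]_r=\min\bigl(1,\max(0,u-r+1)\bigr).
\]
For $u\in[0,n]$, the vector $([u]_1,\dots,[u]_n)$ is the only $s\in[0,1]^n$ such that:
\begin{equation}\label{eq:slices}
s_1+\dots+s_n=u\quad\text{and}\quad s_{r+1}(1-s_r)=0\quad\text{for }1\le r<n.
\end{equation}
A family $F$ of $[0,1]$-valued functions is \emph{stable} if $[f_1+\dots+f_n]_r\in F$ whenever $f_1,\dots,f_n\in F$ and $1\le r\le n$. A countable family generates a countable stable family.

\begin{lemma}[Recognizing a point]\label{lem:point}
Let $F$ be a stable family of continuous functions on a compact space $Z$. Assume there are $z_0,z_1\in Z$ with $f(z_0)=0$ and $f(z_1)=1$ for all $f\in F$. Let $\eta\colon F\to[0,1]$ satisfy, for all functions in $F$:
\begin{gather}
\sum_{r=1}^n\eta([f_1+\dots+f_n]_r)=\sum_{i=1}^n\eta(f_i),\label{eq:add}\\
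\eta(f)(1-\eta(g))=0\quad\text{whenever}\quad f(1-g)\equiv0.\label{eq:excl}
\end{gather}
Then there is $z\in Z$ such that $\eta(f)=f(z)$ for all $f\in F$.
\end{lemma}

\begin{proof}
The characterization~\eqref{eq:slices} gives:
\[
\eta([f_1+\dots+f_n]_r)=[\eta(f_1)+\dots+\eta(f_n)]_r.
\]
We claim that the closed sets $\{f=1\}$, for $\eta(f)=1$, and $\{g=0\}$, for $\eta(g)=0$, have a common point. By compactness it suffices to consider finitely many functions $f_1,\dots,f_n$ and $g_1,\dots,g_{n'}$. If one list is empty, $z_0$ or $z_1$ is a common point. Otherwise put $f=[\sum f_i]_n$ and $g=[\sum g_j]_1$. Then $\eta(f)=1$, $\eta(g)=0$, and the intersection is $\{f=1\}\cap\{g=0\}$. If it were empty, we would have $\max(1-f,g)\ge1/l$ for some integer $l$, and thus $[lf]_l(1-[lg]_1)\equiv0$. Since $\eta([lf]_l)=1$ and $\eta([lg]_1)=0$, this contradicts~\eqref{eq:excl}.

Let $z$ be a common point, $f\in F$ and $1\le r\le n$. If $\eta(f)\ge r/n$, then $\eta([nf]_r)=1$, so $f(z)\ge r/n$. If $\eta(f)\le(r-1)/n$, then $\eta([nf]_r)=0$, so $f(z)\le(r-1)/n$. Hence $f(z)=\eta(f)$.
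\end{proof}

\subsection{Coding with prescribed masses}

\begin{hyp}[On the space and the masses]\label{hyp:Z}
The space $Z$ is compact metrizable. The functions $p_+,p_-\colon Z\to[0,1]$ are continuous, and $p_+\le p_-\le Mp_+$ for some constant $M$. The sets $p_+^{-1}(0)=\{z_0\}$ and $p_+^{-1}(1)=\{z_1\}$ are singletons.
\end{hyp}

\begin{proposition}[The code]\label{prop:code}
Suppose Assumption~\ref{hyp:Z} holds. There exist a countable set $I=I_+\sqcup I_-$, a probability measure $\nu$ charging every point of $I$, a continuous injection $e\colon Z\to[0,1]^I$, functions $h_n\colon I\to[-1,1]$ for $n\ge1$, and a function $N\colon I^2\to\{0,1\}$ such that:
\begin{enumerate}[(i)]
\item $e(z_0)=\zero$, $e(z_1)=\un$, $\nu(I_\pm)=1/2$ and $\int_{I_\pm}e(z)\rd\nu=p_\pm(z)/2$.
\item Each $h_n$ is supported in $I_+$ or in $I_-$, and $\int h_n\rd\nu=0$.
\item A function $\eta\in[0,1]^I$ belongs to $e(Z)$ if and only if:
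\begin{align}
&\textstyle\int h_n\eta\rd\nu=0\quad\text{for all }n,\tag{L}\label{eq:L}\\
&\eta(i)N(i,j)(1-\eta(j))=0\quad\text{for all }i,j\in I.\tag{N}\label{eq:N}
\end{align}
\item If $z\ne z'$, $z\ne z_0$ and $z'\ne z_1$, then $e(z)(i)=1$ and $e(z')(i)=0$ for some $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Say that a continuous $f\colon Z\to[0,1]$ is \emph{controlled} by $p$ if $f\le M_fp$ and $1-f\le M_f(1-p)$ for some $M_f\ge1$. These functions form a stable family, because $[\sum f_i]_r\le\sum f_i$ and $1-[\sum f_i]_r\le\sum(1-f_i)$.

Fix a countable base of $Z$ closed under finite unions. For each pair of basic open sets $O_0\ni z_0$ and $O_1\ni z_1$ with disjoint closures, choose a continuous $[0,1]$-valued function equal to $0$ on $O_0$ and to $1$ on $O_1$. These functions are controlled by $p_+$, and so are $p_+$ and $p_-$. Let $F_+$ be the stable family generated by all of them. Let $F_-$ be the stable family generated by $p_-$; its elements are functions of $p_-$ and are controlled by $p_-$.

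Let $I_\pm$ consist of an index $(f,\pm)$ for each $f\in F_\pm$ and of one more index $*_\pm$. Choose positive weights with $\sum_{f\in F_\pm}M_f\,\nu(f,\pm)\le1/4$, where $M_f$ refers to $p_\pm$. Define $\nu(*_\pm)$ by $\nu(I_\pm)=1/2$. Set $f_{(f,\pm)}=f$ and
\[
f_{*_\pm}=\frac1{\nu(*_\pm)}\Bigl(\frac{p_\pm}2-\sum_{f\in F_\pm}\nu(f,\pm)f\Bigr).
\]
The function $1-f_{*_\pm}$ is given by the same formula with $1-p_\pm$ and $1-f$ in place of $p_\pm$ and $f$. Hence $f_{*_\pm}$ is continuous with values in $[0,1]$. Put $e(z)=(f_i(z))_{i\in I}$. Points~(i) and~(iv) hold by construction, and~(iv) implies that $e$ is injective.

Set $N(i,j)=1$ if $f_i(1-f_j)\equiv0$, and $N(i,j)=0$ otherwise. For each sign, consider the equations~\eqref{eq:add} for $f\mapsto\eta(f,\pm)$, and the equation
\begin{equation}\label{eq:mass}
\int_{I_\pm}\eta\rd\nu=\tfrac12\,\eta(p_\pm,\pm).
\end{equation}
After normalization, these countably many equations take the form~\eqref{eq:L}, with $|h_n|\le1$ and $h_n$ supported in $I_+$ or $I_-$. Every $e(z)$ satisfies~\eqref{eq:L} and~\eqref{eq:N}. Taking $z=z_1$ gives Point~(ii).

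Conversely, let $\eta$ satisfy~\eqref{eq:L} and~\eqref{eq:N}. Lemma~\ref{lem:point} gives points $z_\pm$ with $\eta(f,\pm)=f(z_\pm)$ for $f\in F_\pm$. The functions $[np_-]_r$ belong to both families, so~\eqref{eq:N} yields:
\[
[np_-(z_\pm)]_{r+1}\bigl(1-[np_-(z_\mp)]_r\bigr)=0\quad\text{for }1\le r<n.
\]
No rational number lies strictly between $p_-(z_+)$ and $p_-(z_-)$, so these values are equal. Thus $\eta$ agrees with $e(z_+)$ outside $\{*_+,*_-\}$, and then everywhere by~\eqref{eq:mass}.
\end{proof}

\section{The SIS model}\label{sec:sis}

\subsection{The setting}\label{sec:setting}

Let $k$ be a bounded non-negative kernel and $\gamma=1$. Set
\[
\T_{k\eta}g(x)=\int k(x,y)\eta(y)g(y)\,\mu(\mathrm dy)
\quad\text{and}\quad\sigma(u)=\frac u{1+u}.
\]
The number $R_e(\eta)$ is the spectral radius of $\T_{k\eta}$ on bounded measurable functions. The equilibria are the $[0,1]$-valued solutions of $g=\sigma(\T_{k\eta}g)$. There is a maximal one, $\eq_\eta$, and $\I(\eta)=\int\eta\,\eq_\eta\rd\mu$. By~\cite{ddz-sis}, $\I(\eta)>0$ if and only if $R_e(\eta)>1$. We write $\loss[k]$ and $\cp_\loss[k]$ when the kernel varies.

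Suppose that $\inf k>0$ and $\eta\ne\zero$. By Jentzsch's theorem~\cite[Section~V.6]{schaefer}, $\T_{k\eta}$ has a non-negative eigenfunction for $R_e(\eta)$, unique up to scaling. This \emph{Perron function} is bounded and bounded away from $0$. If $k$ is also symmetric, we have the Rayleigh formula:
\begin{equation}\label{eq:ray}
R_e(\eta)=\max_\psi\frac{\langle\eta\psi,\T_k(\eta\psi)\rangle}{\int\eta\psi^2\rd\mu}.
\end{equation}

\subsection{Comparison}

The following facts are standard.

\begin{lemma}[Subsolutions and supersolutions]\label{lem:comp}
Let $\T=\T_{k\eta}$, let $\lambda\ge0$, and let $g$ be bounded with $\inf g>0$.
\begin{enumerate}[(i)]
\item If $\T g\ge\lambda g$, then $R_e(\eta)\ge\lambda$. If $\T g\le\lambda g$, then $R_e(\eta)\le\lambda$.
\item If $g\le\sigma(\T g)$, then $g\le\eq_\eta$. If $g\ge\sigma(\T g)$, then $g\ge\eq_\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
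Point~(i) follows by iterating $\T$. If $g\le\sigma(\T g)$, the iterates of $g$ under $\sigma\circ\T$ increase to an equilibrium. Suppose now that $g\ge\sigma(\T g)$ and that $\theta=\sup(\eq_\eta/g)>1$. Then:
\[
\eq_\eta\le\sigma(\theta\T g)=\frac{\theta\sigma(\T g)}{1+(\theta-1)\sigma(\T g)}\le\frac{\theta g}{1+(\theta-1)\inf g},
\]
which contradicts the definition of $\theta$.
\end{proof}

\section{Prescribing the optima for both losses}\label{sec:main}

Fix the data of Theorem~\ref{thm:main}, and define $R>1$ by $a(1-1/R)=\ch$. We start from two large groups, between which the two losses will divide the vaccine differently. We then subdivide these groups according to the code of Section~\ref{sec:code}.

\subsection{A problem with two groups}

Let $m_+,m_-\ge0$ with $m=m_++m_-\in(1/R,1]$. Consider the equilibrium equations:
\begin{equation}\label{eq:two}
G_\pm=\sigma\bigl(\tfrac R2(3m_\pm G_\pm+m_\mp G_\mp)\bigr).
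\end{equation}
They have at most one positive solution by Lemma~\ref{lem:comp}, and the next proof exhibits one. For a parameter $b>0$, set:
\begin{align*}
\Lambda(m_+,m_-)&=a(m_+G_++m_-G_-)+\tfrac b4(3G_++G_-),\\
J(m)&=\min\{\Lambda(m_+,m_-)\colon m_++m_-=m,\ 0\le m_\pm\le1/2\}.
\end{align*}

\begin{lemma}[The optimal split]\label{lem:two}
There is $b\in(0,1-a)$, depending only on $(a,R)$, such that:
\begin{enumerate}[(i)]
\item The minimizer $(m_+^*(m),m_-^*(m))$ is unique. It extends continuously to $[1/R,1]$, and equals $(m/2,m/2)$ at both endpoints.
\item $0<m_+^*(m)<m_-^*(m)$ for $1/R<m<1$.
\item $J(m')-J(m)\ge a(m'-m)$ for $1/R<m\le m'\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $m\in[1/R,1]$ and $t\in[-1,1]$, set:
\begin{gather*}
S(t)=\frac1R\Bigl(2-\frac1{2+t}-\frac1{2-t}\Bigr),\qquad V=m-S(t),\\
U_\pm=RV\Bigl(1\pm\frac t2\Bigr),\qquad m_\pm=\frac{1\pm t}2\,V+\frac{1\pm t}{R(2\pm t)}.
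\end{gather*}
The function $S$ is even, with $S(0)=1/R$ and $S''\le-1/(2R)$. Let $m>1/R$, so that $V>0$. We have $m_++m_-=m$ and $m_\pm\sigma(U_\pm)=(1\pm t)V/2$. Therefore $G_\pm=\sigma(U_\pm)$ solves~\eqref{eq:two}.

The map $t\mapsto m_+$ is continuous and takes the values $0$, $m/2$, $m$ at $-1$, $0$, $1$. It is injective, since the positive solution of~\eqref{eq:two} is unique and determines $t$. So it is an increasing homeomorphism onto $[0,m]$. Thus $(m,t)$ are continuous coordinates for $(m_+,m_-)$, and the constraints $m_\pm\le1/2$ define a compact interval of values of $t$. This interval contains $0$ in its interior when $m<1$. In these coordinates:
\[
\Lambda=a(m-S(t))+\tfrac b4\bigl(3\sigma(U_+)+\sigma(U_-)\bigr).
\]
The last bracket is smooth on $[1/R,1]\times[-1,1]$. For $b$ small enough, uniformly in $m$, the function $\Lambda$ is therefore strictly convex in $t$ and has negative derivative at $t=-1$. Its derivative at $t=0$ is $bRV\sigma'(RV)/4>0$. This gives uniqueness and Point~(ii).

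Continuity of the minimizer on $(1/R,1]$ follows from uniqueness and Berge's maximum theorem. Using $t=0$, we see that $J(m)\to0$ as $m\downarrow1/R$. Since $\Lambda\ge a(1/R-S(t))$, the optimal $t$ then tends to $0$. For $m=1$, only $(1/2,1/2)$ is admissible. This proves Point~(i).

For Point~(iii), keep the optimal $t$ for $m'$ and lower the mass to $m$. Then $V$ decreases by $m'-m$, while $m_\pm$ and $U_\pm$ do not increase.
\end{proof}

\subsection{Construction of the model}

Glue $X$ and $Y$ by identifying their points of cost $0$, and each $x\in\pi_X^{-1}(\ch)$ with $\iota(x)$. The result is a compact metrizable space $Z$, containing $X$ and $Y$ as closed subsets, with a continuous map $\pi\colon Z\to[0,a]$ extending $\pi_X$ and $\pi_Y$. Define:
\[
p_\pm=1-\pi/a\quad\text{on }X,\qquad p_\pm=2m_\pm^*(1-\pi/a)\quad\text{on }Y.
\]
By Lemma~\ref{lem:two}, these functions are well defined and continuous, with $(p_++p_-)/2=1-\pi/a$. We have $p_+\le p_-$, with equality exactly on $X$, and $p_+$ is bounded away from $0$ on $Y$. So Assumption~\ref{hyp:Z} holds, with $\pi(z_0)=a$ and $\pi(z_1)=0$.

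Take $I,\nu,e,h_n,N$ from Proposition~\ref{prop:code}. Let $\chi=\pm1$ on $I_\pm$, and set:
\begin{gather*}
w=1+\frac\chi2,\qquad \eps=\frac{ab}{60R^3},\\
P(i,j)=\sum_{n\ge1}2^{-n}h_n(i)h_n(j),\qquad K(i,j)=1+\frac{\chi(i)\chi(j)}2+\eps P(i,j).
\end{gather*}
Then $2/5\le K\le8/5$. We use the same letters $K$, $P$, $N$ for the integral operators with respect to $\nu$.

Let $I'=\{i'\colon i\in I\}$ be a copy of $I$, and $\Omega=I\sqcup I'\sqcup\{\partial\}$. The masses are
\[
\mu(i)=a\nu(i),\qquad \mu(i')=b\,w(i)\nu(i),\qquad \mu(\partial)=1-a-b.
\]
The kernel is given by:
\[
k(i,j)=\frac Ra(K-\eps N)(i,j),\qquad k(i,j')=\frac{R\eps N(i,j)}{b\,w(j)},\qquad k(i',j)=\frac RaK(i,j),
\]
and vanishes elsewhere. It is bounded and non-negative, and $k(x,j)\ge R/(3a)$ for $x\in I\sqcup I'$ and $j\in I$.

The group $\partial$ takes no part in the epidemic, so no Pareto optimum vaccinates it. We leave it unvaccinated and work on $I\sqcup I'$. A strategy is then a pair $(\eta,\xi)$ of elements of $[0,1]^I$, giving its values on $I$ and $I'$. Its cost is:
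\[
C=a(1-m)+bd,\quad\text{where}\quad m=\int\eta\rd\nu\quad\text{and}\quad d=\int(1-\xi)w\rd\nu.
\]
Let $\T$ be its effective next-generation operator. For a function $\phi$ on $I$, extended by $\phi(i')=\phi(i)$, we have:
\begin{equation}\label{eq:T}
\T\phi(i')=RK(\eta\phi)(i),\qquad \T\phi(i)=RK(\eta\phi)(i)+R\eps N\bigl((\xi-\eta)\phi\bigr)(i).
\end{equation}
This formula explains the role of $I'$. When $\xi=\un$, group $i$ receives an extra force of infection proportional to the \emph{vaccinated} fraction of each group $j$ with $N(i,j)=1$. This will enforce~\eqref{eq:N}, while $P$ will enforce~\eqref{eq:L}.

We must also show that vaccinating $I'$ is wasteful. Assume $C<a$, and set:
\[
\bar m=1-\frac Ca=m-\frac{bd}a,\qquad \hat m=m-20\eps d,\qquad \hat\eta=\frac{\hat m}m\,\eta.
\]
As $20\eps<b/a$, we have $0<\bar m\le\hat m\le m$, and $\bar m=\hat m$ only if $d=0$. Let $\phi>0$ satisfy $\sup\phi\le4\inf\phi$. Since $w\ge1/2$, we have $N((\xi-\eta)\phi)\ge-8d\inf\phi$. We also have $K(\eta\phi)\ge\frac25m\inf\phi$. Hence~\eqref{eq:T} gives:
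\begin{equation}\label{eq:sub}
\T\phi\ge RK(\hat\eta\phi)\quad\text{on $I$ and on $I'$.}
\end{equation}

\subsection{On the effective reproduction number}

\begin{proposition}[The optima for $R_e$]\label{prop:Re}
A strategy $(\eta,\xi)$ of cost $C<a$ satisfies $R_e\ge R(1-C/a)$, with equality if and only if $\xi=\un$ and $\eta\in e(X)$.
\end{proposition}

\begin{proof}
Let $\phi$ be the Perron function of $\psi\mapsto K(\hat\eta\psi)$, with eigenvalue $\lambda$. The bounds on $K$ give $\sup\phi\le4\inf\phi$. By~\eqref{eq:sub}, Lemma~\ref{lem:comp}, and~\eqref{eq:ray} with $\psi=1$:
\[
\frac{R_e}R\ge\lambda\ge\hat m+\frac1{\hat m}\Bigl(\frac12\Bigl(\int\chi\hat\eta\rd\nu\Bigr)^2+\eps\sum_n2^{-n}\Bigl(\int h_n\hat\eta\rd\nu\Bigr)^2\Bigr)\ge\bar m.
\]
This is the inequality. Equality requires $\xi=\un$, $\int\chi\eta\rd\nu=0$ and~\eqref{eq:L}.

Assume these three conditions, so that $K\eta=m=\bar m$. The function $\psi=\T\un$ equals $Rm$ on $I'$ and $Rm+R\eps N(1-\eta)$ on $I$. Moreover:
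\[
\T\psi-Rm\,\psi=\T(\psi-Rm).
\]
If~\eqref{eq:N} holds, $\psi-Rm$ vanishes on the support of the strategy, so the right-hand side is zero and $R_e=Rm$. If~\eqref{eq:N} fails, the right-hand side is bounded below by a positive constant, because $k(x,j)\ge R/(3a)$. Then $R_e>Rm$ by Lemma~\ref{lem:comp}.

Thus equality holds exactly when $\xi=\un$ and $\eta=e(z)$ with $p_+(z)=p_-(z)$, that is, with $z\in X$.
\end{proof}

\subsection{On the fraction of infected individuals}

We first treat the kernel $K$ alone. Let $\eta\in[0,1]^I$ have mass $m>1/R$, and put $m_\pm=\int_{I_\pm}\eta\rd\nu$. Let $g$ be the maximal solution of $g=\sigma(RK(\eta g))$. By~\eqref{eq:ray}, the corresponding reproduction number is at least $Rm>1$, so $\int\eta g\rd\nu>0$. Define:
\[
\I_K(\eta)=a\int\eta g\rd\nu+b\int gw\rd\nu.
\]

\begin{lemma}[The linear constraints]\label{lem:IK}
We have $\I_K(\eta)\ge\Lambda(m_+,m_-)$, with equality if and only if $\eta$ satisfies~\eqref{eq:L}.
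\end{lemma}

\begin{proof}
Put $v=\eta g$, $V_\pm=\int_{I_\pm}v\rd\nu$ and $V=V_++V_-\in(0,1]$. On $I_\pm$ we have $g=\sigma(U_\pm+\delta)$, where:
\[
U_\pm=\tfrac R2(3V_\pm+V_\mp)\in\bigl[\tfrac12RV,\tfrac32RV\bigr]\quad\text{and}\quad\delta=\eps RPv.
\]
Let $E_\pm=\int_{I_\pm}vPv\rd\nu$. This is the sum of $2^{-n}(\int h_nv\rd\nu)^2$ over the $h_n$ supported in $I_\pm$. By Cauchy--Schwarz, $(Pv)^2\le E_\pm$ on $I_\pm$. We also have $|\delta|\le2\eps U_\pm$ and $\int_{I_\pm}\delta\rd\nu=0$.

Using $\eta=v/\sigma(U_\pm+\delta)$, and $s/(1+s)\ge s-2s^2$ for $|s|\le1/2$, we get:
\begin{equation}\label{eq:gain}
\begin{aligned}
V_\pm-m_\pm\sigma(U_\pm)&=\frac1{1+U_\pm}\int_{I_\pm}\frac{v\,\delta}{U_\pm+\delta}\rd\nu\\
&\ge\frac1{1+U_\pm}\Bigl(\frac{2\eps}3-8\eps^2\Bigr)\frac{E_\pm}V\ge\frac{\eps E_\pm}{5R}.
\end{aligned}
\end{equation}
The last step uses $\eps\le1/48$ and $1+U_\pm\le5R/2$. In particular, $(\sigma(U_+),\sigma(U_-))$ is a positive supersolution of~\eqref{eq:two}, so $\sigma(U_\pm)\ge G_\pm$. Next, $\sigma''\ge-2$ and $\int_{I_\pm}\delta\rd\nu=0$ give:
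\[
\int gw\rd\nu\ge\tfrac34\sigma(U_+)+\tfrac14\sigma(U_-)-\eps^2R^2(E_++E_-).
\]
Together with~\eqref{eq:gain}, this yields:
\[
\I_K(\eta)\ge\Lambda(m_+,m_-)+\eps\Bigl(\frac a{5R}-b\eps R^2\Bigr)(E_++E_-).
\]
The coefficient of $E_++E_-$ is positive. In case of equality, $\int h_nv\rd\nu=0$ for all $n$ and $\delta=0$. Then $g$ is constant on each $I_\pm$, and~\eqref{eq:L} follows.

Conversely, under~\eqref{eq:L}, the function equal to $G_\pm$ on $I_\pm$ solves the equation defining $g$. It equals $g$ by Lemma~\ref{lem:comp}, which gives equality.
\end{proof}

\begin{proposition}[The optima for $\I$]\label{prop:I}
A strategy $(\eta,\xi)$ of cost $C<\ch$ satisfies $\I\ge J(1-C/a)$, with equality if and only if $\xi=\un$ and $\eta\in e(Y)$.
\end{proposition}

\begin{proof}
Here $\hat m\ge\bar m>1/R$. Let $g$ be the maximal solution of $g=\sigma(RK(\hat\eta g))$. The bounds on $K$ and the concavity of $\sigma$ give $\sup g\le4\inf g$ and $g\le\sigma(2R)$. By~\eqref{eq:sub} and Lemma~\ref{lem:comp}, the maximal equilibrium $\eq$ of $(\eta,\xi)$ is at least $g$ on $I$ and on $I'$. Using Lemma~\ref{lem:IK} and then Lemma~\ref{lem:two}~(iii), we obtain:
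\[
\I\ge\I_K(\hat\eta)-bd\,\sigma(2R)\ge J(\hat m)-bd\,\sigma(2R)\ge J(\bar m)+d\Bigl(\frac b{1+2R}-20a\eps\Bigr).
\]
The coefficient of $d$ is positive by the choice of $\eps$. This proves the inequality. Equality holds if and only if $\xi=\un$, Condition~\eqref{eq:L} holds, $m_\pm=m_\pm^*(m)$, and $\eq=g$ on the support of the strategy.

When $\xi=\un$, the last condition is equivalent to~\eqref{eq:N}. Indeed, by~\eqref{eq:T}, Condition~\eqref{eq:N} says exactly that $\sigma(\T g)=g$ on the support. If this holds, $\sigma(\T g)$ is an equilibrium bounded away from $0$, and so equals $\eq$. Conversely, if $\eq=g$ on the support, then $\sigma(\T g)=\sigma(\T\eq)=\eq=g$ there.

Thus equality holds exactly when $\xi=\un$ and $\eta=e(z)$ with $p_\pm(z)=2m_\pm^*(1-\pi(z)/a)$. For $\pi(z)<\ch$, this means $z\in Y$, by Lemma~\ref{lem:two}~(ii).
\end{proof}

\subsection{Proof of the universality results}

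\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\Phi(z)=(e(z),\un)$, which has cost $\pi(z)$. As $\Omega$ is countable and all its points have positive mass, the weak-* topology on $\Delta$ is the product topology. So $\Phi$ is a homeomorphism from $Z$ onto its image. Let $\Phi_X$ and $\Phi_Y$ be its restrictions.

The lower bounds in Propositions~\ref{prop:Re} and~\ref{prop:I} are strictly decreasing in the cost. They are attained at every cost, since $\pi_X$ and $\pi_Y$ are onto. Their equality cases are therefore exactly the Pareto optima of cost less than $a$ and $\ch$ respectively. In particular $R_0=R>1$.

If $\eta\ne\zero$, then $\T\un\ge Rm/3$, so $R_e>0$. If $\eta=\zero$, then $\T^2=0$. The unique cheapest strategy with $R_e=0$ is thus $\Phi(z_0)$, of cost $a$. This gives $\cp_{R_e}=\Phi(X)$.

Since $\I=0$ is equivalent to $R_e\le1$, Proposition~\ref{prop:Re} shows that the cheapest strategies with $\I=0$ are the $\Phi(z)$ with $z\in X$ and $\pi(z)=\ch$. These are also the points of $Y$ of cost $\ch$, so $\cp_\I=\Phi(Y)$.

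Points~(i) and~(ii) follow from the definition of $Z$, and Point~(iii) from Proposition~\ref{prop:code}~(iv). The frontiers are the graphs of $c\mapsto R(1-c/a)$ and $c\mapsto J(1-c/a)$, with $J(1/R)=0$. This gives Point~(iv).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The conditions are necessary by (P1) and (P2). For Point~(ii), choose $a\in(c,1)$ and attach the interval $[c,a]$ to $X$ at a point of $\pi^{-1}(c)$. Apply Theorem~\ref{thm:main} with $\ch=c$, using this enlarged space for $R_e$ and $X$ for $\I$.

For Point~(i), an uncountable compact metric space $X$ contains a copy $D$ of $\{0,1\}^{\mathbb N^*}$. By Tietze's theorem, the map $y\mapsto\sum_n2^{-n}y_n$ on $D$ extends to a continuous $\theta\colon X\to[0,1]$. Let $\delta$ be the distance to $D$. The function $(\theta+\delta)/(1+2\delta)$ maps $X$ onto $[0,1]$, and takes each of the values $0$ and $1$ exactly once. After rescaling it, apply Point~(ii) for $\I$. For $R_e$, apply Theorem~\ref{thm:main} with $Y=\{\pi_X\le\ch\}$.
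\end{proof}

\section{Symmetric kernels}\label{sec:symm}

\subsection{Universality on an interval of costs}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
Choose a countable stable family $F$ of continuous functions $X\to[0,1]$ which separates points, contains $\pi$ and the constant $1$, and is closed under $f\mapsto1-f$. Let $\Omega=F\sqcup\{*\}$, and write $o\in\Omega$ for the constant function $1$. Choose a probability measure $\mu$ charging every point, with $\mu(F)\le\min(c_1,1-c_2)$. Define:
\[
\Phi(x)(f)=f(x),\qquad\Phi(x)(*)=\frac1{\mu(*)}\Bigl(1-\pi(x)-\sum_{f\in F}\mu(f)f(x)\Bigr).
\]
Then $\Phi$ is a continuous injection into $\Delta$, and $C\circ\Phi=\pi$.

Consider the linear equations~\eqref{eq:add}, together with $\eta(f)+\eta(1-f)=\eta(o)$ for $f\in F$, and $\int\eta\rd\mu=\eta(1-\pi)$. Set $N(f,g)=1$ if $f,g\in F$ and $fg\equiv0$, and $N=0$ otherwise. We claim that $\eta\in\Phi(X)$ if and only if $\eta(o)=1$, these equations hold, and $\langle\eta,N\eta\rangle=0$.

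These conditions are clearly necessary. Conversely, they imply~\eqref{eq:excl}. Add to $X$ two isolated points $z_0$ and $z_1$, at which all functions of $F$ take the values $0$ and $1$ respectively, and apply Lemma~\ref{lem:point}. Since $\eta$ takes both values $0$ and $1$ on $F$, the resulting point lies in $X$. The last linear equation then determines $\eta(*)$, which proves the claim.

For $\eps\in(0,1/2)$, let $w=1-\eps\un_{\{o\}}$. Write the linear equations as $\int h_nw\eta\rd\mu=0$ with $|h_n|\le1$. Set $P(i,j)=\sum_n2^{-n}h_n(i)h_n(j)$ and
\[
k(i,j)=\sqrt{w(i)w(j)}\,\bigl(1+\eps P(i,j)+\eps N(i,j)\bigr).
\]
This kernel is symmetric and bounded away from $0$, and $|k-1|\le\alpha$ for small $\eps$. For $\eta\ne\zero$, let $m=\int w\eta\rd\mu$. Formula~\eqref{eq:ray} with $\psi=\sqrt w$ gives:
\[
R_e(\eta)\ge m+\frac\eps m\bigl\langle w\eta,(P+N)(w\eta)\bigr\rangle\ge1-C(\eta)-\eps\mu(o).
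\]
By the claim, equality throughout forces $\eta\in\Phi(X)$. Conversely, if $\eta\in\Phi(X)$, then $\T_{k\eta}\sqrt w=m\sqrt w$ on the support of $\eta$. So $\T_{k\eta}\sqrt w$ is an eigenfunction for $m$ that is bounded away from $0$, and equality holds. The lower bound is strictly decreasing in the cost and is attained at each cost in $[c_1,c_2]$. The theorem follows.
\end{proof}

\subsection{Stability}

From now on, $\Omega=[0,1]$ with the Lebesgue measure. The weak-* topology on $\Delta$ is induced by the distance
\[
\operatorname{dist}(\eta,\eta')=\sup_{x\in[0,1]}\Bigl|\int_0^x(\eta-\eta')\Bigr|.
\]
Let $\mathcal B$ be the set of symmetric kernels that are bounded, bounded away from $0$, and have $R_0>1$.

We use two known results. First, if bounded kernels $k_n$ converge in $L^2$ to a bounded kernel $k$, then $\loss[k_n]\to\loss[k]$ uniformly on $\Delta$ for both losses~\cite[Propositions~4.3 and~4.7]{ddz-topo}. Second, for kernels in $\mathcal B$, the optimal losses $\loss_\star(c)=\min_{C\le c}\loss$ then converge uniformly. Moreover, a limit of elements of $\cp_\loss[k_n]$ belongs to $\cp_\loss[k]$ if its cost does not exceed the least cost of achieving $\loss[k]=0$~\cite[Proposition~3.5]{ddz-opt}.

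For $\delta>0$, let $\mathcal B_\delta$ be the set of $k\in\mathcal B$ for which $\cp_{R_e}[k]$ or $\cp_\I[k]$ has a connected subset of diameter at least $\delta$.

\begin{lemma}[Limits of optima]\label{lem:usc}
Let $k_n\to k$ in $L^2$, with $k_n,k\in\mathcal B$. If $\eta_n\in\cp_\loss[k_n]$ and $\eta_n\to\eta$, then $\eta\in\cp_\loss[k]$. Furthermore, $\mathcal B_\delta$ is closed in $\mathcal B$ for the $L^2$ distance.
\end{lemma}

\begin{proof}
For $R_e$, the condition on the cost is automatic, since $R_e$ vanishes only at $\zero$. For $\I$, we have $R_{e\star}[k_n](C(\eta_n))\ge1$. As $R_{e\star}[k]$ is continuous and strictly decreasing~\cite[Theorem~1.1]{ddz-opt}, passing to the limit gives $C(\eta)\le\ch$. This proves the first assertion.

For the second, a sequence of compact connected subsets of $\Delta$ of diameter at least $\delta$ has a subsequence converging in the Hausdorff distance. The limit is connected and has diameter at least $\delta$, and the first assertion applies to each of its points.
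\end{proof}

\subsection{Forcing jumps}

Fix an integer $M\ge1$ and put $s=2/(2M+1)$. Partition $[0,1]$ into an interval $A_0$ of length $s/2$ and intervals $A_1,\dots,A_M$ of length $s$. Let $W$ be the kernel equal to $1$ on $A_0^2$, to $2/3$ on $A_j^2$ for $j\ge1$, and to $0$ elsewhere. For $y\in\Delta$, set $y_j=s^{-1}\int_{A_j}y$ and $\tau(y)=y_1+\dots+y_M$.

\begin{lemma}[Improving a half-integer configuration]\label{lem:W}
If $\tau(y)\in\mathbb Z+1/2$, there is $y'\in\Delta$ with $\int y'=\int y$ and $\langle y',Wy'\rangle\ge\langle y,Wy\rangle+s^2/16$.
\end{lemma}

\begin{proof}
We have $\langle y,Wy\rangle=\frac23s^2Q(y)$, with $Q(y)=\frac32y_0^2+\sum_{j\ge1}y_j^2$. Write $\tau(y)=r-1/2$ with $1\le r\le M$. By convexity, $\sum_{j\ge1}y_j^2\le r-3/4$. Take $y'_1=\dots=y'_{r-1}=1$ and $y'_j=0$ for $j>r$.

If $y_0\le1/4$, take $(y'_0,y'_r)=(1/2,y_0)$; then $Q$ increases by at least $1/8-y_0^2/2\ge3/32$. If $1/4<y_0\le1/2$, take $(y'_0,y'_r)=(0,y_0+1/2)$; then $Q$ increases by at least $y_0-y_0^2/2\ge7/32$.
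\end{proof}

Divide $[0,1]$ into $n$ intervals of equal length, called blocks. For a block $B$, let $\eta_B$ be the restriction of $\eta$ to $B$, transported affinely to $[0,1]$. Let $k\in\mathcal B$ be constant on products of blocks. Define $k_\eps$ by subtracting from $k$, on each square $B\times B$, the affine copy of $\eps nW$. For small $\eps$ we have $k_\eps\in\mathcal B$, and $1/\kappa_0\le k_\eps\le k\le\kappa_0$ with $\kappa_0$ independent of $\eps$.

\begin{proposition}[Small components]\label{prop:jump}
For $\eps>0$ small enough and $\loss\in\{R_e,\I\}$, every connected subset of $\cp_\loss[k_\eps]$ has diameter at most $3s/2+1/n$.
\end{proposition}

\begin{proof}
It suffices to show that $\tau(\eta_B)\notin\mathbb Z+1/2$ for every Pareto optimum $\eta$ and every block $B$. Indeed, $\tau(\eta_B)$ then varies by at most $1$ on a connected set of optima. So $\int_B\eta$ varies by at most $3s/(2n)$, and the bound follows.

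Suppose that $\eta$ is Pareto optimal and that $y=\eta_B$ has $\tau(y)\in\mathbb Z+1/2$. In particular $\int\eta\ge s/(2n)$. If $\loss=R_e$, let $g$ be a Perron function and $\theta(u)=u/R_e(\eta)$. If $\loss=\I$, we may assume $\I(\eta)>0$, since otherwise $\eta\in\cp_{R_e}$ by (P3); we then take $g=\eq_\eta$ and $\theta=\sigma$. In both cases $g=\theta(\T_{k_\eps}(\eta g))$ and $\inf g>0$. On $B$ this equation reads:
\[
g_B=\theta\bigl(U-\eps W(yg_B)\bigr),
\]
where $U>0$ is the constant value of $\T_k(\eta g)$ on $B$.

There is $\kappa\ge1$, independent of $\eps$ and $\eta$, such that $1/\kappa\le\theta'\le\kappa$ and $\theta(U)|\theta''|\le2$ on $[0,U]$. For $R_e$, this follows from $s/(2n\kappa_0)\le R_e(\eta)\le\kappa_0$. For $\I$, it follows from $U\le\kappa_0$.

Let $\eps\le1/(2\kappa)$. For any $\zeta\in\Delta$, the map $\psi\mapsto\theta(U-\eps W(\zeta\psi))$ is a contraction of $\{0\le\psi\le\theta(U)\}$ for the supremum norm. Its fixed point $\psi_\zeta$ satisfies $(1-\eps\kappa)\theta(U)\le\psi_\zeta\le\theta(U)$, and $\psi_y=g_B$. Taylor's formula gives:
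\[
\Bigl|\frac1{\theta(U)}\int\zeta\psi_\zeta-\int\zeta+\eps\theta'(U)\langle\zeta,W\zeta\rangle\Bigr|\le(1+\kappa^2)\eps^2.
\]
Take $y'$ from Lemma~\ref{lem:W}. If $32\kappa(1+\kappa^2)\eps<s^2$, we get $\int y'\psi_{y'}<\int y\psi_y$.

Define $(\eta',g')$ from $(\eta,g)$ by replacing $(y,\psi_y)$ with $(y',\psi_{y'})$ on $B$. Then $C(\eta')=C(\eta)$, and $\beta=\int(\eta g-\eta'g')$ is positive. As $k(x,\cdot)$ is constant on $B$, we have $\T_k(\eta'g')\le\T_k(\eta g)-\beta/\kappa_0$. Hence, both on $B$ and outside $B$:
\[
g'\ge\theta\bigl(\T_{k_\eps}(\eta'g')+\beta/\kappa_0\bigr).
\]
Lemma~\ref{lem:comp} gives $R_e(\eta')<R_e(\eta)$ in the first case, and $\I(\eta')\le\I(\eta)-\beta$ in the second. This contradicts the optimality of $\eta$.
\end{proof}

\subsection{Generic kernels}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
We first prove total disconnectedness. By Lemma~\ref{lem:usc}, the set $\mathcal K\setminus\mathcal B_\delta$ is open in $\mathcal K$. To see that it is dense, fix $k_0\in\mathcal K$. Let $\alpha>0$ be so small that all symmetric kernels within uniform distance $\alpha$ of $k_0$ belong to $\mathcal B$. Take $n$ and $M$ large, approximate $k_0$ by a step kernel, and apply Proposition~\ref{prop:jump}. This gives $k_\eps\notin\mathcal B_\delta$ with $\|k_\eps-k_0\|_\infty\le\alpha$.

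The kernel $k_\eps$ is an $L^2$ limit of continuous symmetric kernels within uniform distance $\alpha$ of $k_0$. By Lemma~\ref{lem:usc}, these eventually lie outside $\mathcal B_\delta$, which proves density. Intersecting over $\delta=1/l$, $l\ge1$, gives a dense $G_\delta$ set on which both sets of optima are totally disconnected.

\medskip

We now exclude isolated points for $R_e$. By Lemma~\ref{lem:usc}, the map $k\mapsto\cp_{R_e}[k]$ is upper semicontinuous on $\mathcal K$. By Fort's theorem~\cite{fort}, an upper semicontinuous map from a Baire space to the non-empty compact subsets of a metric space is lower semicontinuous on a residual set. Let $k$ be a point of lower semicontinuity, and suppose that $\eta$ is isolated in $\cp_{R_e}[k]$. The set $\cp'=\cp_{R_e}[k]\setminus\{\eta\}$ is compact. Its image under $C$ contains $[0,1]\setminus\{C(\eta)\}$, and so equals $[0,1]$. In particular $\eta\ne\zero$, since $\zero$ is the only strategy of cost $1$.

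For $k'\in\mathcal K$ and $\zeta\ne\zero$, put $v[k',\zeta]=\zeta\phi$, where $\phi$ is the Perron function normalized by $\int\zeta\phi^2=1$. By the Arzel\`a--Ascoli theorem and the uniqueness of $\phi$, the map $(k',\zeta)\mapsto\phi$ is continuous for the supremum norm. So $v[k',\zeta]$ depends weakly continuously on $(k',\zeta)$.

Choose continuous functions $h_n$ with $|h_n|\le1$, spanning a dense subspace of the orthogonal complement of $v[k,\eta]$ in $L^2$. Set $P(x,y)=\sum_n2^{-n}h_n(x)h_n(y)$ and $q(v)=\langle v,Pv\rangle$. The form $q$ is non-negative and weakly sequentially continuous, and it vanishes exactly on the multiples of $v[k,\eta]$.

Let $k_t=k-tP$, which lies in $\mathcal K$ for small $t>0$. Lower semicontinuity provides $\eta_t\in\cp_{R_e}[k_t]$ with $\eta_t\to\eta$ as $t\to0$. Choose $\zeta_t\in\cp'$ with the same cost as $\eta_t$. Then:
\[
t\,q(v[k_t,\zeta_t])\le R_e[k](\zeta_t)-R_e[k_t](\zeta_t)\le R_e[k](\eta_t)-R_e[k_t](\eta_t)\le t\,q(v[k,\eta_t]).
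\]
The outer inequalities come from~\eqref{eq:ray}. The middle one uses the optimality of $\zeta_t$ for $k$ and of $\eta_t$ for $k_t$.

Along a subsequence, $\zeta_t$ converges to some $\zeta\in\cp'$. It has the same cost as $\eta$, and hence the same reproduction number $\lambda$. Dividing by $t$ and passing to the limit gives $q(v[k,\zeta])=0$. So $v[k,\zeta]$ is proportional to $v[k,\eta]$. Each of the two strategies is recovered from its function $v$ as $\lambda v/\T_kv$, so $\zeta=\eta$. This contradicts $\zeta\in\cp'$.

On a dense $G_\delta$ set, $\cp_{R_e}$ is therefore non-empty, compact, metrizable, totally disconnected and without isolated points. By Brouwer's characterization, it is homeomorphic to the Cantor set.
\end{proof}

\end{document}
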